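\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mtil}{\tilde m}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Lgam}{L^{\ast}_{\gamma}}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\trn}[1]{\lVert#1\rVert_{\mathrm{Tr}(s)}}
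\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title[The boundary floor of consistent CutPINNs]{The Boundary Floor of
Consistent CutPINNs on Planar $C^2$ Domains: Sharp Rates for Equispaced,
Random and Adapted Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the collocation rate in the a priori $H^1$ bound for
consistent CutPINNs for convection-diffusion can be improved. For smooth
residuals the interior cut-cell floor is removable, and the real obstruction
lies on the boundary. Let the boundary range over planar Jordan curves with
bounded $C^2$ norm and chord-arc constant, and let the boundary residual be
the trace of a function in $H^s(\R^2)$, $s>3$. With $m$ boundary points and
the discrete $H^{1/2}$ loss unchanged, the worst-case boundary remainder has
exact order $m^{-3/2}$ for points equispaced in arc length, $m^{-2}$ for
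independent uniform points, and $m^{1-s}$ for points adapted to the curve.
The random rate holds at any fixed confidence level above $1/2$, for all
residuals at once, and has no logarithm. For this loss no uniformly separated
point set improves on $m^{-3/2}$, even if it is chosen with full knowledge of
the curve. In all three cases the diffusion parameter $\eps\in(0,1]$ enters
the remainder through the sharp factor $(1+1/(m\eps))^{1/2}$. A single convex
$C^2$ curve shows that the rate $m^{1-s}$ previously stated for equispaced
points fails for every $s>5/2$. We prove the corresponding results for $C^k$
curves as well.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Consider the convection-diffusion problem
\begin{equation}\label{eq:pde}
 \Lop u:=-\eps\Delta u+\bb\cdot\nabla u+cu=f\quad\text{in }\Omega,
 \qquad u=g\quad\text{on }\Gamma=\partial\Omega,
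\end{equation}
where $\Omega\subset\R^2$ is bounded by a $C^2$ curve. The consistent CutPINN
of Singh~\cite{singhCD} trains a network $v$ on a loss $\Lgam(v)$ with two
parts: a discrete $L^\gamma$ norm of $f-\Lop v$ at $\mtil$ interior points,
and a discrete $H^{1/2}$ norm of $g-v$ at $m$ points equispaced along
$\Gamma$. Theorem~4.5 of~\cite{singhCD} bounds $\norm{u-v}_{H^1}$ by a
multiple of $\Lgam(v)^{1/2}$ plus a remainder. For residuals of high
smoothness $s$ that remainder is of order
\[
 \mtil^{-1/(2\gamma)}+m^{1-s},\qquad 1<\gamma\le2 .
\]
On this account the curved geometry imposes a floor in the interior and costs
nothing on the boundary.

We show that the opposite is true. The interior floor disappears once a
constant is allowed in front of the loss. On the boundary, a smooth function
restricted to a $C^2$ curve has in general only two derivatives in arc length.
The rate then depends on how the boundary points are placed, and evenly spaced
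points turn out to be worse than random ones by a power of $m$.

\subsection{Prior work and the open question}\mbox{}

\textbf{Consistent losses:}
The discrete $H^{1/2}$ loss is due to Bonito, DeVore, Petrova and
Siegel~\cite{bdps}, who proved that it attains the optimal recovery rate on
the cube. In the plane their boundary rate is $m^{1-s}$. The same rate is
stated for equispaced points on every $C^2$ Jordan curve and every $s>1$
in~\cite[Theorem~3]{singhE}, and is taken over as~\cite[Theorem~4.1]{singhCD}.
For independent boundary points those papers offer the Monte Carlo rate
$m^{-1/2}$; see~\cite[Section~4.2]{singhCD}.

\textbf{Sampling on domains and smooth manifolds:}
Sampling inequalities on Lipschitz domains are classical~\cite{nww,alt}, and
our interior estimate is one of them. For restrictions of ambient functions to
smooth submanifolds see~\cite{fw,hrw}. Krieg and Sonnleitner~\cite{ks}
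characterised the quality of arbitrary point sets for Sobolev recovery on a
smooth compact manifold. There quasi-uniform points are optimal, and
independent points either match them or lose a logarithm. The exponent $3/2$
is familiar from a related source, the $H^1$ error caused by replacing a
curved domain with a polygon~\cite{thomee}.

\textbf{Sampling in general kernel spaces:}
Points chosen for the space at hand are optimal for $L^2$ recovery in great
generality~\cite{dku}, so a good adapted design is to be expected. For
independent points, the standard tool is Rudelson's inequality~\cite{rudelson}
and its Hilbert space versions~\cite{mu}, combined with a sup-norm embedding as
in~\cite{fs}. This route gives our $L^2(\Gamma)$ estimate up to a logarithm.
It does not apply as it stands to the $H^{1/2}$ loss, which is a sum over
dependent pairs with a singular kernel.

\textbf{The open question.}
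We know of no work that determines the rate of the discrete trace norm when
the residual is smoother than the curve. This is the normal situation for a
$\tanh$ network and smooth data on a $C^2$ domain.

\subsection{Contributions}
We describe the results for $C^2$ curves and traces of $H^s(\R^2)$ functions.
Sharpness refers to the worst case over the class of curves in
Section~\ref{sec:setting}.

\begin{enumerate}
\item \textbf{A boundary floor.} For $s>5/2$ equispaced points give exactly
the rate $m^{-3/2}$. No deterministic choice of arc-length positions made
without seeing the curve does better (Theorem~\ref{thm:blind}). For this loss
no uniformly separated set does better either, however it is chosen
(Theorem~\ref{thm:sep}). One fixed curve attains the floor up to logarithms for
all $m$ (Theorem~\ref{thm:fixed}). This disproves \cite[Theorem~3]{singhE} and
\cite[Theorem~4.1]{singhCD} for smoothness above $5/2$.

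\item \textbf{Independent points break the floor.} For $s>3$, independent
uniform points give the rate $m^{-2}$ with any prescribed probability less than
one (Theorem~\ref{thm:random}). The good event does not depend on the residual,
so the bound covers a network trained on those same points. No random choice of
positions made without seeing the curve does better with probability above
$1/2$. This upper bound is the main technical result of the paper.

\item \textbf{A sharp boundary term in the $H^1$ bound.} For $s>2$, points
adapted to the curve restore the optimal rate $m^{1-s}$. For $s>3$, an interior
grid and an interior residual in $H^\sigma$, $\sigma>1$,
Theorem~\ref{thm:main} gives
\begin{align*}
 \norm{u-v}_{H^1}\lesssim{}&\frac1\eps\sqrt{\frac{\gamma}{\gamma-1}}
 \Bigl[\Lgam(v)^{1/2}+\mtil^{-\sigma/2}\norm{f-\Lop v}_{H^\sigma}\Bigr]\\
 &+m^{-\beta}\Bigl(1+\frac1{m\eps}\Bigr)^{1/2}\trn{g-v},
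\end{align*}
with $\beta=3/2$, $2$ and $s-1$ for the three designs. In each case the last
term is sharp in $m$ and $\eps$ jointly.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:form} fixes notation and Section~\ref{sec:designs} defines the
three designs. Section~\ref{sec:analysis} proves the upper bounds.
Section~\ref{sec:lower} gives the examples that match them, and
Section~\ref{sec:end} records what remains open.

\section{Problem Formulation}\label{sec:form}

This section introduces the class of domains, the collocation sets and the
loss. We allow any integer boundary regularity $k\ge2$. The setting
of~\cite{singhCD} is $k=2$.

\subsection{The equation and the class of domains}\label{sec:setting}

Let $\T=\R/\mathbb Z$, with distance $d$. We scale the boundary to length one.
The class $\Ck(M)$ consists of the Jordan curves $\Gamma=\partial\Omega$, each
with an arc-length parametrisation $\chi\in C^k(\T;\R^2)$, such that
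\[
 \norm{\chi}_{C^k}\le M,\qquad |\chi(t)-\chi(t')|\ge d(t,t')/M .
\]
Here the $C^k$ norm is the largest sup norm of a derivative of order at most
$k$. Let $\bn$ be the outer normal. There is $\varrho_0=\varrho_0(M)\in(0,1]$
such that $(t,\varrho)\mapsto\chi(t)-\varrho\,\bn(t)$ is uniformly bi-Lipschitz
for $|\varrho|\le\varrho_0$. The constants in the trace, extension and Sobolev
inequalities are therefore uniform over the class.

We assume $0<\eps\le1$, $\bb\in C^1(\bar\Omega;\R^2)$, $c\in L^\infty(\Omega)$
and $c-\frac12\nabla\cdot\bb\ge0$. Constants written $C$, $\lesssim$ or
$\asymp$ may depend on $k$, $M$, $\norm{\bb}_\infty$, $\norm c_\infty$ and the
exponents $s,\sigma,\beta$. They do not depend on $m$, $\mtil$, $\eps$,
$\gamma$, the particular curve, or the functions involved.

For a function $w$ on $\Gamma$ we write $W=w\circ\chi$,
$\norm w_2=\norm W_{L^2(\T)}$ and
\[
 |w|_{1/2}^2=\iint_{\T^2}\frac{(W(t)-W(t'))^2}{d(t,t')^2}\,dt\,dt'
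 \asymp\sum_{\nu\in\mathbb Z}|\nu|\,|\hat W_\nu|^2 .
\]
Thus $\norm w_{H^{1/2}(\Gamma)}\asymp\norm w_2+|w|_{1/2}$. We apply boundary
norms to $w$ and $W$ interchangeably. For $s>1$, $\trn w$ is the least
$H^s(\R^2)$ norm of an extension of $w$. In proofs we take $w$ to be such an
extension.

\subsection{Collocation data}
The interior set is $X=h\mathbb Z^2\cap\Omega$, with $h$ below a threshold
depending on $M$ and $\sigma$, and $\mtil=|X|\asymp h^{-2}$. A grid is also what
the proof of~\cite[Theorem~4.5]{singhCD} uses. The boundary set $Z$ consists
of $m$ distinct points $\bz_j=\chi(t_j)$. We impose no relation between $m$
and $\mtil$.

\subsection{Discrete boundary norm and loss}
Following~\cite{bdps,singhCD}, put
\[
 \norm w_Z^2=\frac1m\sum_jw(\bz_j)^2,\qquad
 |w|_Z^2=\frac1{m^2}\sum_{i\ne j}\frac{(w(\bz_i)-w(\bz_j))^2}{|\bz_i-\bz_j|^2},
 \qquad \norm w_*^2=\norm w_Z^2+|w|_Z^2,
\]
and, for $1<\gamma\le2$,
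\[
 \Lgam(v)=\Bigl(\frac1\mtil\sum_{\bx\in X}|(f-\Lop v)(\bx)|^\gamma\Bigr)^{2/\gamma}
 +\norm{g-v}_*^2 .
\]
We call $Z$ \emph{$\tau$-separated}, where $0<\tau\le1$, if
$d(t_i,t_j)\ge\tau/m$ for $i\ne j$. In that case
$\sum_{j\ne i}|\bz_i-\bz_j|^{-2}\lesssim m^2\tau^{-2}$ for each $i$, and so
\begin{equation}\label{eq:inverse}
 \norm w_*\lesssim\tau^{-1}m^{1/2}\norm w_Z .
\end{equation}

\section{The Hierarchy of Boundary Designs}\label{sec:designs}

We keep the loss fixed and compare three ways of choosing $Z$.

\begin{definition}[Three designs]\label{def:designs}\mbox{}
\begin{itemize}
\item[(E)] \emph{Equispaced.} Take $t_j=t_0+j/m$.
\item[(R)] \emph{Random.} Take $t_1,\dots,t_m$ independent and uniform on $\T$.
\item[(A)] \emph{Adapted.} Let $\mathcal P$ be the space of bivariate
polynomials of degree less than $\lceil s\rceil$, let $D=\dim\mathcal P$, and
let $n=\lfloor m/(2D+1)\rfloor$. On each arc $I_i=(i/n,(i+1)/n)$,
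$0\le i<n$, consider the functionals
\[
 \delta_{t,t'}(w)=\frac{W(t)-W(t')}{t-t'},\qquad t,t'\in I_i,\quad t\ne t'.
\]
Their restrictions to $\mathcal P$ form a bounded set, whose span has some
dimension $D_i\le D$. Select $D_i$ of them, $\delta_{i,1},\dots,\delta_{i,D_i}$,
whose determinant in a fixed basis of the span has modulus at least half the
supremum. The design consists of the $n$ points $i/n$ and the endpoints of all
selected pairs, completed arbitrarily to $m$ points.
\end{itemize}
\end{definition}

The selection in (A) is the classical maximal-determinant device of Fekete and
Auerbach, applied to difference quotients.

\begin{definition}[Order]
A design has \emph{order $\beta$} at smoothness $s$ if, for all $w$,
\begin{equation}\label{eq:order}
 |w|_{1/2}\lesssim\norm w_*+m^{-\beta}\trn w,\qquad
 \norm w_2\lesssim\norm w_*+m^{-\beta-1/2}\trn w .
\end{equation}
\end{definition}

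This is the direction of the norm comparison that an error bound needs.
Table~\ref{tab} lists the orders proved below.

\begin{table}[ht]
\caption{Exact orders on $\Ck(M)$ for $M$ large enough. A blind design chooses
its arc-length positions independently of the curve.}\label{tab}
\begin{tabular}{llll}
\toprule
Design & Smoothness & Order $\beta$ & Best possible among\\
\midrule
(E) & $s>k+\frac12$ & $k-\frac12$ & blind deterministic designs; separated designs\\[2pt]
(R) & $s>k+1$ & $k$ & blind random designs\\[2pt]
(A) & $s>2$ & $s-1$ & all designs\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Why random points gain]
The following picture motivates the proofs. A $C^k$ curve can leave a circle
by $m^{-k}$ in each gap between known positions, and the polynomial that
vanishes on the circle then vanishes on $Z$. If the positions are random, only
a bounded number of such excursions are likely to go unnoticed together. This
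saves a factor $\sqrt m$. The curve can also oscillate on a scale below $1/m$.
A separated set underestimates the $H^{1/2}$ norm of that oscillation, whereas
an independent sample contains enough close pairs to measure it.
\end{remark}

\begin{remark}[Besov classes]\label{rem:besov}
The papers~\cite{singhE,singhCD} use traces of $B^{s}_\infty(L^2(\Omega))$.
This space contains $H^s(\Omega)$ and is contained in $H^{s'}(\Omega)$ for
$s'<s$. The first two rows of Table~\ref{tab} and all our lower bounds
therefore hold for that class too.
\end{remark}

\section{Error Analysis}\label{sec:analysis}

We first reduce the error to residual norms. We then establish the orders of
the two deterministic designs and of the random design, treat the interior
term, and combine the pieces in Theorem~\ref{thm:main}.

\subsection{Continuous stability}
Lifting the boundary residual into a strip of width $\eps$ separates the roles
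of its two norms.

\begin{lemma}\label{lem:stab}
For $e\in H^1(\Omega)$ with $\Lop e\in L^\gamma(\Omega)$, $1<\gamma\le2$,
\[
 \norm e_{H^1(\Omega)}\lesssim
 \frac1\eps\sqrt{\frac{\gamma}{\gamma-1}}\,\norm{\Lop e}_{L^\gamma(\Omega)}
 +|e|_{1/2}+\eps^{-1/2}\norm e_2 .
\]
\end{lemma}

\begin{proof}
Let $W=e\circ\chi$ and $\mu_\nu=|\nu|+(\varrho_0\eps)^{-1}$. In the coordinates
$(t,\varrho)$ define
$E=\sum_\nu\hat W_\nu\exp(2\pi i\nu t)(1-\mu_\nu\varrho)_+$. This function has
the same trace as $e$, vanishes outside the strip
$S=\{0\le\varrho\le\varrho_0\eps\}$, and satisfies
\[
 \norm E_{H^1}^2\lesssim\sum_\nu\mu_\nu|\hat W_\nu|^2
 \lesssim|e|_{1/2}^2+\eps^{-1}\norm e_2^2 .
\]
Put $e_0=e-E\in H^1_0(\Omega)$, and let $\mathcal B$ be the bilinear form of
$\Lop$. Since $\norm{e_0}_{L^2(S)}\lesssim\eps\norm{\nabla e_0}_{L^2}$, we have
$|\mathcal B(E,e_0)|\lesssim\eps\norm E_{H^1}\norm{\nabla e_0}_{L^2}$. The
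planar Sobolev inequality gives
$\norm{e_0}_{L^p}\lesssim\sqrt p\,\norm{\nabla e_0}_{L^2}$ for $p\ge2$. With
$p=\gamma/(\gamma-1)$ we obtain
\[
 \eps\norm{\nabla e_0}_{L^2}^2\le\mathcal B(e_0,e_0)
 =\int_\Omega e_0\,\Lop e-\mathcal B(E,e_0)
 \lesssim\bigl(\sqrt p\,\norm{\Lop e}_{L^\gamma}+\eps\norm E_{H^1}\bigr)
 \norm{\nabla e_0}_{L^2}.
\]
The Poincar\'e and triangle inequalities finish the proof.
\end{proof}

\subsection{Discrete boundary comparison: equispaced and adapted points}
For smoothness measured in arc length, the equispaced estimate is essentially
that of~\cite{bdps,singhE}. We include a short proof.

\begin{proposition}[\textbf{Equispaced points}]\label{prop:equi}
For design \textup{(E)}, an integer $1\le l\le k$ and $W\in H^l(\T)$,
\begin{equation}\label{eq:equi}
 |W|_{1/2}\lesssim|W|_Z+m^{1/2-l}\norm{W^{(l)}}_2,\qquad
 \norm W_2\lesssim\norm W_Z+m^{-l}\norm{W^{(l)}}_2 .
\end{equation}
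In particular, \textup{(E)} has order $k-\frac12$ when $s>k+\frac12$.
\end{proposition}

\begin{proof}
Let $T$ be the Fourier sum of $W$ over $|\nu|<m/2$, and let $E=W-T$. Then
\[
 \norm E_2+m^{-1/2}|E|_{1/2}+m^{-1}\norm{E'}_2\lesssim m^{-l}\norm{W^{(l)}}_2 .
\]
The one-dimensional Sobolev inequality on each gap gives
$\norm E_Z\lesssim\norm E_2+m^{-1}\norm{E'}_2$, and \eqref{eq:inverse} gives
$|E|_Z\lesssim m^{1/2}\norm E_Z$. It remains to compare the norms of $T$.

The exponentials in $T$ are orthonormal for $\norm\cdot_Z$, so
$\norm T_Z=\norm T_2$. Since $|\bz_{i+j}-\bz_i|\le j/m$, the same orthogonality
gives
\[
 |T|_Z^2\ge m\sum_\nu|\hat T_\nu|^2\sum_{j=1}^{m-1}\frac{4\sin^2(\pi\nu j/m)}{j^2}
 \ge4\sum_\nu|\nu|\,|\hat T_\nu|^2 .
\]
For the last step, when $\nu\ne0$ there are at least $m/(4|\nu|)$ indices
$j\le m/(2|\nu|)$, and each contributes at least $16\nu^2/m^2$ to the inner sum.
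This proves~\eqref{eq:equi}. Finally, the chain rule and the trace theorem give
$\norm{W^{(k)}}_2\lesssim\sum_{j\le k}\norm{D^jw}_{L^2(\Gamma)}
\lesssim\norm w_{H^s}$ for $s>k+\frac12$.
\end{proof}

\begin{proposition}[\textbf{Adapted points}]\label{prop:adapt}
Design \textup{(A)} has order $s-1$ when $s>2$.
\end{proposition}

\begin{proof}
For bounded $m$, \eqref{eq:order} follows from the trace theorem. We may thus
assume $n\ge1$, so that $n\asymp m$. Let $B_i$ be the disc of radius $1/n$ about
$\chi(i/n)$. It contains $\chi(I_i)$, and these discs have bounded overlap by
the chord-arc condition. The Bramble--Hilbert lemma~\cite{ds} and the embedding
$H^s\subset C^1$ provide $P_i\in\mathcal P$ with
\[
 e_i:=\norm{\nabla(w-P_i)}_{L^\infty(B_i)}\lesssim n^{2-s}|w|_{H^s(B_i)},
 \qquad\text{hence}\qquad \sum_ie_i^2\lesssim n^{4-2s}\norm w_{H^s}^2 .
\]
By Cramer's rule, every $\delta_{t,t'}$ on $I_i$ agrees on $\mathcal P$ with a
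combination of the $\delta_{i,l}$ whose coefficients have modulus at most $2$.
Also $|\delta_{t,t'}(w-P_i)|\le e_i$. Therefore
\[
 \sup_{I_i}|W'|\le2\sum_{l}|\delta_{i,l}(w)|+(2D+1)e_i .
\]
The selected pairs are distinct pairs of points of $Z$, and chords are no longer
than arcs, so $\sum_{i,l}\delta_{i,l}(w)^2\le m^2|w|_Z^2$. Squaring and
integrating gives
\[
 n^{-1/2}\norm{W'}_2\lesssim|w|_Z+m^{1-s}\norm w_{H^s}.
\]
Now apply~\eqref{eq:equi} with $l=1$ to the $n$ equispaced points contained
in $Z$. Their discrete norms are at most $m/n$ times those of $Z$.
\end{proof}

\subsection{Discrete boundary comparison: random points}

We begin with a form of Rudelson's inequality~\cite{rudelson} in which a
compactness hypothesis replaces the usual logarithm. The proof runs Rudelson's
argument on one block at a time. It uses the noncommutative Khintchine
inequality~\cite{lpp,buchholz}: for finite-rank operators $B_j$, independent
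random signs $\xi_j$ and an even integer $p\ge2$,
\begin{equation}\label{eq:nck}
 \Bigl(\E\Bigl\|\sum_j\xi_jB_j\Bigr\|_{S_p}^p\Bigr)^{1/p}\le C\sqrt p\,
 \max\Bigl\{\Bigl\|\Bigl(\sum_jB_jB_j^*\Bigr)^{1/2}\Bigr\|_{S_p},
 \Bigl\|\Bigl(\sum_jB_j^*B_j\Bigr)^{1/2}\Bigr\|_{S_p}\Bigr\}.
\end{equation}
Here $S_p$ is the Schatten class and $C$ is absolute.

\begin{lemma}\label{lem:conc}
Let $H$ be a separable real Hilbert space with closed subspaces
$H=U_0\supset U_1\supset\cdots$, where $\operatorname{codim}U_i\le4^i$. Let
$\lambda_1,\dots,\lambda_n$ be independent random linear functionals with
$\sum_j\E\lambda_j(w)^2\le\norm w_H^2$ for all $w$. Suppose that for some
$\eta,a>0$, almost surely,
\[
 |\lambda_j(w)|\le\eta\,2^{-ai}\norm w_H\qquad\text{for all $j$, all $i\ge0$
 and all $w\in U_i$.}
\]
Then, with $C_a$ depending only on $a$,
\[
 \E\sup_{\norm w_H\le1}\Bigl|\sum_j\bigl(\lambda_j(w)^2-\E\lambda_j(w)^2\bigr)\Bigr|
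 \le C_a(\eta+\eta^2).
\]
\end{lemma}

\begin{proof}
Write $\lambda_j=\langle y_j,\cdot\rangle$, $S=\sum_jy_j\otimes y_j$ and
$T=\sum_j\xi_j\,y_j\otimes y_j$, with signs independent of the $y_j$. The
quantity to be bounded is $\mathcal D=\E\norm{S-\E S}$, which is finite.
Symmetrisation gives $\mathcal D\le2\E\norm T$.

Let $Q_i$ be the orthogonal projection onto $U_i$, and put $P_i=Q_i-Q_{i+1}$ and
$\eta_i=\eta2^{-ai}$. Then $\operatorname{rank}P_i\le4^{i+1}$ and
$\norm{P_iy_j}\le\norm{Q_iy_j}\le\eta_i$. We have
\[
 Q_iTQ_i-Q_{i+1}TQ_{i+1}=P_iTQ_i+Q_{i+1}TP_i,\qquad
 \norm{Q_iTQ_i}\le n\eta_i^2\to0 .
\]
Since $T$ is self-adjoint, it follows that $\norm T\le2\sum_{i\ge0}\norm{P_iTQ_i}$.

Fix $i$ and condition on the $y_j$. Then $P_iTQ_i=\sum_j\xi_jB_j$ with
$B_j=\langle Q_iy_j,\cdot\rangle P_iy_j$, and
\[
 \sum_jB_jB_j^*\le\eta_i^2P_iSP_i,\qquad \sum_jB_j^*B_j\le\eta_i^2Q_iSQ_i .
\]
Both sums have norm at most $\eta_i^2\norm S$. They have the same trace, which
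by the first inequality is at most $4^{i+1}\eta_i^2\norm S$. For $V\ge0$ we have
$\norm{V^{1/2}}_{S_p}^p\le\norm V^{p/2-1}\operatorname{tr}V$. With $p=2(i+1)$
the maximum in~\eqref{eq:nck} is therefore at most $2\eta_i\norm S^{1/2}$, and
\[
 \E_\xi\norm T\le C\sum_{i\ge0}\sqrt{i+1}\,\eta_i\norm S^{1/2}
 \le C_a\eta\norm S^{1/2}.
\]
As $\norm{\E S}\le1$, we conclude that
$\mathcal D\le2C_a\eta(1+\mathcal D)^{1/2}$, which implies the claim.
\end{proof}

\begin{theorem}[\textbf{Independent points}]\label{thm:random}
Let $\Gamma\in\Ck(M)$, $1<\beta\le k$ and $s>\beta+1$. Let $Z$ be design
\textup{(R)} and let $1\le q\le m$ be an integer. With probability at least
$1-2^{-q}$, simultaneously for all $w\in H^s(\R^2)$,
\begin{align}
 \norm w_2&\le C\bigl(q^{1/2}\norm w_Z+(q/m)^{\beta+1/2}\trn w\bigr),\label{eq:rL2}\\
 |w|_{1/2}&\le C\bigl(q\,|w|_Z+(q/m)^{\beta}\trn w\bigr),\label{eq:rH}
\end{align}
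where $C$ does not depend on $q$. In particular, for $s>k+1$ design
\textup{(R)} has order $k$ with any prescribed probability less than one.
\end{theorem}

\begin{proof}
In Steps 1--4 we take $q=1$ and show that each inequality holds with
probability at least $3/4$. For $m<16$ both follow from the trace theorem, so
let $m\ge16$. The constant $\Lambda\ge1$ is fixed at the end of Steps~2 and~4,
and implied constants do not depend on it until then.

\step{Step 1: Compactness and interpolation.}
Fix a square and a smooth cut-off $\zeta$, compactly supported in it, that
equals one on $\{|\bx|\le M\}$. Let $c_\nu$, $\nu\in\mathbb Z^2$, be the
Fourier coefficients of $\zeta w$ on the square. Put $U_0=H^s(\R^2)$. For
$i\ge1$ let $U_i$ be the subspace on which $c_\nu=0$ for
$|\nu|_\infty<2^{i-1}$. Its codimension is at most $4^i$. The $\nu$th
exponential composed with $\chi$ has H\"older norm
$\lesssim(1+|\nu|)^\beta$ in $C^\beta(\T)$, because $\beta\le k$. By the
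Cauchy--Schwarz inequality, with $a=s-1-\beta>0$,
\begin{equation}\label{eq:width}
 \norm W_{C^\beta}\lesssim\sum_\nu(1+|\nu|)^\beta|c_\nu|
 \lesssim2^{-ai}\norm w_{H^s},\qquad w\in U_i .
\end{equation}

Let $\Delta_jW$ be the smooth dyadic block of $W$ at frequencies
$|\nu|\asymp2^j$, and let $[\,\cdot\,]_\alpha$ be the H\"older seminorm on $\T$,
$0<\alpha\le1$. We have
\[
 \norm{\Delta_jW}_\infty\lesssim
 \min\bigl\{2^{j/2}\norm W_2,\ |W|_{1/2},\ 2^{-j\beta}\norm W_{C^\beta}\bigr\},
 \qquad [\Delta_jW]_\alpha\lesssim2^{j\alpha}\norm{\Delta_jW}_\infty .
\]
Summing over $j$ gives, for $\vartheta=1/(2\beta+1)$ and $\alpha\in\{\frac14,1\}$,
\begin{equation}\label{eq:gn}
 \norm W_\infty\lesssim\norm W_2^{1-\vartheta}\norm W_{C^\beta}^{\vartheta},\qquad
 [W]_\alpha\lesssim|W|_{1/2}^{1-\alpha/\beta}\norm W_{C^\beta}^{\alpha/\beta}.
\end{equation}

\step{Step 2: The $L^2$ estimate.}
Let $H$ be $H^s(\R^2)$ with the equivalent Hilbert norm
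\[
 \norm w_H^2=\norm w_2^2+\Lambda^2m^{-2\beta-1}\norm w_{H^s}^2,
\]
and let $\lambda_j(w)=m^{-1/2}W(t_j)$. If $w\in U_i$ and $\norm w_H\le1$, then
\eqref{eq:width} gives $\norm W_{C^\beta}\lesssim m^{\beta+1/2}2^{-ai}/\Lambda$.
By~\eqref{eq:gn}, $|\lambda_j(w)|\lesssim(2^{-ai}/\Lambda)^\vartheta$.
Lemma~\ref{lem:conc} yields
\[
 \E\sup_{\norm w_H\le1}\bigl|\norm w_Z^2-\norm w_2^2\bigr|
 \lesssim\Lambda^{-\vartheta}.
\]
Choose $\Lambda$ so that this expectation is at most $1/8$. By Markov's
inequality, with probability at least $3/4$ we have
$\norm w_2^2\le\norm w_Z^2+\frac12\norm w_H^2$ for all $w$. This
gives~\eqref{eq:rL2}.

\step{Step 3: From pairs to independent functionals.}
We bound the double sum from below by an average of sums of independent terms.
The idea is Hoeffding's~\cite{hoeffding}, but here the pairs must be matched
in space, one scale at a time.

Let $n=2^J$ satisfy $m/4<n\le m/2$. Continue $t_1,\dots,t_m$ to an infinite
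independent uniform sequence, and let $N$ be an independent Poisson variable of
mean $n$. Then $\Xi=\{t_1,\dots,t_N\}$ is a Poisson process of intensity $n$.
Chebyshev's inequality gives $\mathbb P(N>m)\le1/n\le1/8$.

For $0\le j\le J$ put $\ell_j=2^{-j}$ and $n_j=n\ell_j=2^{J-j}$. For
$\iota\in\{0,\frac12\}$ let $\mathcal I_{j,\iota}$ be the partition of $\T$ into
the arcs $[(i+\iota)\ell_j,(i+1+\iota)\ell_j)$. Define $\omega_j(t,t')=1$ for
$j<J$ and $\omega_J(t,t')=\ell_J/d(t,t')$. Set
\[
 K_{j,\iota}(t,t')=\ell_j^{-2}\,\omega_j(t,t')^2\,
 \mathbf 1\{t,t'\text{ lie in the same arc of }\mathcal I_{j,\iota}\}.
\]
Two points in the same arc have $d\le\ell_j$. Two points with $d\le\ell_j/2$
share an arc for at least one $\iota$. Summing a geometric series for the upper
bound, and using the largest $j\le J$ with $d\le\ell_j/2$ for the lower bound,
we find
\begin{equation}\label{eq:kernel}
 \sum_{j,\iota}K_{j,\iota}(t,t')\asymp d(t,t')^{-2},\qquad t\ne t'.
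\end{equation}

For each $(j,\iota)$, colour the points of $\Xi$ independently and uniformly
with $n_j$ colours. To each colour and each arc $I\in\mathcal I_{j,\iota}$
attach a functional $\lambda$. If $I$ contains exactly two points $t,t'$ of that
colour, listed in their order along $I$, set
\[
 \lambda(w)=n_j^{-1/2}\,\omega_j(t,t')\,(W(t)-W(t')).
\]
Otherwise set $\lambda=0$. The colour classes are independent Poisson
processes and the arcs are disjoint, so for fixed $(j,\iota)$ these functionals
are independent. Let $F_{j,\iota}(w)$ be the sum of their squares, and let
$F=\sum_{j,\iota}F_{j,\iota}$.

The number of points of one colour in one arc is Poisson with mean one. It
equals two with probability $1/(2\mathrm e)$, and the two points are then
independent and uniform in the arc. Hence
\[
 \E F_{j,\iota}(w)=\frac1{2\mathrm e}\iint K_{j,\iota}(t,t')(W(t)-W(t'))^2\,dt\,dt'.
\]
Given $\Xi$, a pair can contribute only if its points have the same colour,
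which has probability $1/n_j$. Hence
\[
 \E[F_{j,\iota}(w)\mid\Xi]\le\frac1{n^2}\sum_{\{t,t'\}\subset\Xi}
 K_{j,\iota}(t,t')(W(t)-W(t'))^2,
\]
the sum running over pairs of distinct points. By~\eqref{eq:kernel}, and since
chords are no longer than arcs,
\begin{equation}\label{eq:sandwich}
 \E F(w)\asymp|w|_{1/2}^2,\qquad
 \E[F(w)\mid\Xi]\lesssim|w|_Z^2\quad\text{on the event }\{N\le m\}.
\end{equation}

\step{Step 4: The seminorm estimate.}
Now let $H$ be $H^s(\R^2)$ with the equivalent Hilbert norm
\[
 \norm w_H^2=\E F(w)+\Lambda^2m^{-2\beta}\norm w_{H^s}^2 .
\]
If $w\in U_i$ and $\norm w_H\le1$, then \eqref{eq:width}, \eqref{eq:gn} and
\eqref{eq:sandwich} give
$[W]_\alpha\lesssim m^\alpha(2^{-ai}/\Lambda)^{\alpha/\beta}$. A functional of
level $j<J$ satisfies $|\lambda(w)|\le n_j^{-1/2}\ell_j^{1/4}[W]_{1/4}$. A
functional of level $J$ satisfies $|\lambda(w)|\le n^{-1}[W]_1$. In both cases
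\[
 |\lambda(w)|\lesssim n_j^{-1/4}\,(2^{-ai}/\Lambda)^{1/(4\beta)}.
\]
Apply Lemma~\ref{lem:conc} to each $(j,\iota)$ and add the results. By Jensen's
inequality for the conditional expectation,
\begin{align*}
 \E\sup_{\norm w_H\le1}\bigl|\E[F(w)\mid\Xi]-\E F(w)\bigr|
 &\le\E\sup_{\norm w_H\le1}\bigl|F(w)-\E F(w)\bigr|\\
 &\lesssim\Lambda^{-1/(4\beta)}\sum_{j=0}^J2^{-(J-j)/4}
 \lesssim\Lambda^{-1/(4\beta)} .
\end{align*}
Choose $\Lambda$ so that the first expectation is at most $1/16$. With
probability at least $3/4$, the supremum in it is at most $1/2$ and $N\le m$.
On that event
\[
 \E F(w)\le2\,\E[F(w)\mid\Xi]+\Lambda^2m^{-2\beta}\norm w_{H^s}^2
 \qquad\text{for all }w,
\]
and \eqref{eq:sandwich} gives~\eqref{eq:rH}. That inequality involves only
$t_1,\dots,t_m$, so the auxiliary randomness plays no role in the conclusion.

\step{Assembly.}
For $q=1$ both inequalities now hold together with probability at least $1/2$.
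For general $q$, take $q$ disjoint groups of
$\lfloor m/q\rfloor\ge m/(2q)$ points. With probability at least $1-2^{-q}$,
some group $Z'$ satisfies both inequalities of the case $q=1$. It remains to
note that $\norm w_{Z'}\le(2q)^{1/2}\norm w_Z$ and $|w|_{Z'}\le2q|w|_Z$. For the
last assertion take $\beta=k$ and fix $q$; the values $m<q$ are again covered
by the trace theorem.
\end{proof}

\subsection{Discrete interior comparison}
Proposition~4.2 of~\cite{singhCD} estimates the difference between the
continuous and discrete $L^\gamma$ norms, and this is where its floor arises.
An error bound needs only a one-sided comparison up to a constant. That is a
standard sampling inequality~\cite{nww,alt}, which we prove in order to record
its uniformity in $\gamma$.

\begin{proposition}\label{prop:int}
For $\sigma>1$, $1<\gamma\le2$ and $r\in H^\sigma(\Omega)$,
\[
 \norm r_{L^\gamma(\Omega)}\lesssim
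 \Bigl(\frac1\mtil\sum_{\bx\in X}|r(\bx)|^\gamma\Bigr)^{1/\gamma}
 +\mtil^{-\sigma/2}\norm r_{H^\sigma(\Omega)} .
\]
\end{proposition}

\begin{proof}
Extend $r$ to $H^\sigma(\R^2)$. By the interior ball condition, each grid cell
$T$ meeting $\Omega$ lies in a disc $B_T$ of radius $Ch$ that contains a full
$\lceil\sigma\rceil\times\lceil\sigma\rceil$ block $X_T$ of points of $X$. By
tensor-product interpolation, a polynomial of degree less than
$\lceil\sigma\rceil$ is bounded on $B_T$ by $C$ times its maximum modulus on
$X_T$. The Bramble--Hilbert lemma then gives
\[
 \norm r_{L^\infty(T)}\lesssim\max_{X_T}|r|+h^{\sigma-1}|r|_{H^\sigma(B_T)} .
\]
Take the $\ell^\gamma$ norm over $T$ with weights $h^2$. The total weight is
bounded, so for the last term this norm is at most $C$ times the weighted
$\ell^2$ norm. The bounded overlap of the discs gives the claim.
\end{proof}

\subsection{Main a priori bound}
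Write
\[
 \rho_\beta(m,\eps)=m^{-\beta}\Bigl(1+\frac1{m\eps}\Bigr)^{1/2}
 \asymp m^{-\beta}+\eps^{-1/2}m^{-\beta-1/2}.
\]

\begin{theorem}[\textbf{A priori bound for the three designs}]\label{thm:main}
Let $\Gamma\in\Ck(M)$, $0<\eps\le1$, $1<\gamma\le2$ and $\sigma>1$, with the
coefficients and the grid $X$ as in Section~\ref{sec:form}. Assume one of the
following:
\begin{itemize}
\item design \textup{(E)}, $s>k+\frac12$ and $\beta=k-\frac12$;
\item design \textup{(R)}, $s>k+1$ and $\beta=k$;
\item design \textup{(A)}, $s>2$ and $\beta=s-1$.
\end{itemize}
Let $u$ solve~\eqref{eq:pde}. Then every $v\in H^1(\Omega)$ with
$f-\Lop v\in H^\sigma(\Omega)$ and $\trn{g-v}<\infty$ satisfies
\begin{equation}\label{eq:main}
\begin{split}
 \norm{u-v}_{H^1(\Omega)}\le{}&\frac C\eps\sqrt{\frac\gamma{\gamma-1}}
 \Bigl[\Lgam(v)^{1/2}+\mtil^{-\sigma/2}\norm{f-\Lop v}_{H^\sigma(\Omega)}\Bigr]\\
 &+C\rho_\beta(m,\eps)\trn{g-v}.
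\end{split}
\end{equation}
For design \textup{(R)} this holds with probability at least $1-\delta$, for any
$\delta\in(0,1)$, with $C$ depending also on $\delta$. The event does not depend
on $v$, $f$, $g$, $\eps$ or $\gamma$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:stab} to $e=u-v$. Bound its interior term by
Proposition~\ref{prop:int}. Bound its two boundary terms by~\eqref{eq:order},
which holds by Proposition~\ref{prop:equi}, Theorem~\ref{thm:random} or
Proposition~\ref{prop:adapt}. The boundary remainders add up to at most
$C\rho_\beta(m,\eps)\trn{g-v}$. The discrete boundary terms add up to at most
$C\eps^{-1/2}\Lgam(v)^{1/2}$.
\end{proof}

\begin{remark}[Reading the bound]
Take $k=2$, $m=\lfloor\sqrt{\mtil}\rfloor$ and $\gamma=1+1/\log\mtil$, as
in~\cite{singhCD}, and fix $\eps$. For $s>3$ and $\sigma>s-1$ the three designs
give remainders $\mtil^{-3/4}$, $\mtil^{-1}$ and $\mtil^{-(s-1)/2}$. The
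exponent in~\cite[Theorem~4.5]{singhCD} stays below $1/2$ at every smoothness.
\end{remark}

\section{Examples and Lower Bounds}\label{sec:lower}

All the examples are small perturbations of a disc. In this section
$\bb=(1,0)$, $c=1$, $f=0$ and $v=0$. The interior residual then vanishes
identically. Thus $\Lgam(v)=\norm g_*^2$ for every interior set and every
$\gamma$, and the error is $\norm u_{H^1(\Omega)}$.

\subsection{Setup}\mbox{}

\textbf{Domains:}
For $\psi\in C^k(\T)$ with $\norm\psi_{C^k}\le a_0$, let $\Gamma_\psi$ be the
curve
\[
 \theta\mapsto R\,(1+\psi(\theta))^{1/2}(\cos2\pi\theta,\sin2\pi\theta),
\]
with $R$ chosen to give length one. Its arc length $t(\theta)$, measured from
$\theta=0$, satisfies
\[
 t'(\theta)=2\pi R\Bigl(1+\psi+\frac{(\psi')^2}{16\pi^2(1+\psi)}\Bigr)^{1/2}.
\]
Since $t'$ has mean one, there is an absolute constant $C_1$ such that, for
small $a_0$,
\begin{equation}\label{eq:arc}
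 |t'(\theta)-1|\le C_1\norm\psi_{C^1},\qquad
 |t(\theta)-\theta|\le C_1\norm\psi_{C^1}.
\end{equation}
Fix $a_0\le1/(4C_1)$ so small that all these curves are convex, lie in one
class $\Ck(M_k)$, and satisfy $\bb\cdot\bn\ge\frac12$ on the outflow arc
$0\le\theta\le\frac18$. Each bounds a $C^k$ level-set domain.

\textbf{Boundary data:}
The quadratic polynomial
\[
 g_\psi(\bx)=|\bx|^2/R^2-1
\]
takes the value $\psi(\theta)$ on $\Gamma_\psi$. Multiplying it by a fixed
cut-off shows that $\trn{g_\psi}\lesssim1$ for every $s$, however fast $\psi$
oscillates.

\textbf{Bumps:}
Fix a nonzero $\phi\in C_c^\infty((\frac14,\frac34))$ with
$\norm\phi_{C^k}\le a_0$. A \emph{bump of width} $\ell\le1$ on the arc
$[\theta_0,\theta_0+\ell)$ is the function $\ell^k\phi((\theta-\theta_0)/\ell)$.
A sum of $N$ such bumps on disjoint arcs has $C^k$ norm at most $a_0$ and $C^1$
norm at most $a_0\ell$. If a function $g$ on one of our curves equals such a
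sum in the variable $\theta$, then
\begin{equation}\label{eq:bumps}
 \max_\Gamma|g|\lesssim\ell^k,\qquad \norm g_2\asymp N^{1/2}\ell^{k+1/2},
 \qquad |g|_{1/2}\gtrsim N^{1/2}\ell^k .
\end{equation}
For the last bound, restrict the double integral to pairs in the same arc and
rescale, using~\eqref{eq:arc}.

\textbf{Error measurement:}
The next lemma converts these norms into a lower bound for the error.

\begin{lemma}\label{lem:outflow}
Let $\psi$ be smooth, and let $g$ be a smooth function on $\Gamma_\psi$
supported in the outflow arc. Then
$\norm u_{H^1(\Omega)}\gtrsim|g|_{1/2}+\eps^{-1/2}\norm g_2$.
\end{lemma}

\begin{proof}
The first term comes from the trace theorem. For the second, let $y$ solve the
adjoint problem $\Lop^*y=-\eps\Delta y-\partial_1y+y=1$ with $y=0$ on $\Gamma$.
Both $u$ and $y$ are smooth on $\bar\Omega$. For $\bx_0$ in the outflow arc, put
$\bar y(\bx)=2\,\bn(\bx_0)\cdot(\bx_0-\bx)$. By convexity $\bar y\ge0$ on
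$\bar\Omega$, and $\Lop^*\bar y=2\,\bb\cdot\bn(\bx_0)+\bar y\ge1$. The maximum
principle gives $0\le y\le\bar y$. Since $\bar y(\bx_0)=0$, it follows that
$|\partial_{\bn}y(\bx_0)|\le2$.

Next, $\Lop(u^2)=-2\eps|\nabla u|^2-u^2\le0$. Green's formula gives
\[
 \int_\Omega u^2=\int_\Omega u^2\Lop^*y
 =\int_\Omega y\,\Lop(u^2)-\eps\int_\Gamma g^2\,\partial_{\bn}y
 \le2\eps\norm g_2^2 .
\]
Insert this into the trace inequality
$\norm g_2^2\lesssim\norm u_{L^2(\Omega)}\norm u_{H^1(\Omega)}$.
\end{proof}

\subsection{Example 1: Zero loss and large error}
The first example hides bumps between the points. This is the usual method of
information-based complexity~\cite{novak}, except that in parts (a) and (b) the
bumps are placed in the curve while the data remain a polynomial.

\begin{theorem}[\textbf{The boundary term is sharp}]\label{thm:blind}
Let $k\ge2$, $s>1$ and $m\ge1$. In each case below there are a smooth convex
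curve in $\Ck(M_k)$ and smooth data $g$ such that, for all $0<\eps\le1$,
\[
 \trn g\lesssim1,\qquad |g|_{1/2}\gtrsim m^{-\beta},\qquad
 \norm u_{H^1(\Omega)}\gtrsim\rho_\beta(m,\eps).
\]
\begin{enumerate}
\item[(a)] For any prescribed positions $t_1,\dots,t_m\in\T$, this holds with
$\beta=k-\frac12$ and a quadratic polynomial $g$ that vanishes on $Z$.
\item[(b)] For any prescribed joint law of $t_1,\dots,t_m$, it holds with
$\beta=k$, a nonrandom curve, and a nonrandom quadratic polynomial $g$ that
vanishes on $Z$ with probability at least $\frac12$.
\item[(c)] For any set $Z$ of $m$ points on the circle $\Gamma_0$, it holds on
that circle with $\beta=s-1$ and a function $g$ that vanishes on $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=1/(16m)$, and divide $[0,\frac18)$ into the $2m$ cells
$I_i=[i\ell,(i+1)\ell)$. At least $m$ of them contain no $t_j$. In (a) and (c),
let $S$ index $m$ empty cells. In (b), averaging shows that some cell is empty
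with probability at least $\frac12$; let $S$ index that one cell.

For (a) and (b), let $\psi$ be the sum of the bumps of width $\ell$ on the cells
$I_i$, $i\in S$. Take the curve $\Gamma_\psi$ and $g=g_\psi$.
By~\eqref{eq:arc}, $|t(\theta)-\theta|\le C_1a_0\ell\le\ell/4$. Each bump is
supported in the open middle half of its cell, so $g\circ\chi$ is supported in
$\bigcup_{i\in S}I_i$. Thus $g$ vanishes on $Z$ whenever those cells are empty.
Now \eqref{eq:bumps}, with $N=m$ or $N=1$, gives
\begin{equation}\label{eq:two}
 |g|_{1/2}\gtrsim m^{-\beta},\qquad \norm g_2\gtrsim m^{-\beta-1/2}.
\end{equation}

For (c), let $\bx_i\in\Gamma_0$ be the image of the midpoint of $I_i$. Take
$\Phi\in C^\infty_c(\{|\bx|<\frac14\})$ equal to one on $\{|\bx|\le\frac18\}$,
and put $g=\ell^{s-1/2}\sum_{i\in S}\Phi((\bx-\bx_i)/\ell)$. On a circle each
chord is at least $2/\pi$ times the shorter arc. Hence the supports are
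disjoint, and each meets $\Gamma_0$ only within its own cell. For integers
$j\ge0$ we get $\norm g_{H^j(\R^2)}\le C_j\ell^{s-j}$, so
$\norm g_{H^s}\lesssim1$ by interpolation. In each chosen cell, $g$ equals
$\ell^{s-1/2}$ on a fixed fraction of the cell and zero on another. This
gives~\eqref{eq:two} with $\beta=s-1$.

In all three cases Lemma~\ref{lem:outflow} completes the proof.
\end{proof}

When $g$ vanishes on $Z$, the bracket in~\eqref{eq:main} is zero. The last term
of~\eqref{eq:main} therefore cannot be improved for (E) or (A), nor for (R) at
any confidence level above $\frac12$. Moreover, $g$ and $-g$ have the same
samples. The same lower bounds thus apply to every method that sees the data
only through their values on $X$ and $Z$.

\subsection{Example 2: Separated points chosen with knowledge of the curve}
For the loss $\Lgam$, knowing the curve does not help unless some points are
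allowed to be close together.

\begin{theorem}[\textbf{Floor for all separated sets}]\label{thm:sep}
Let $k\ge2$, $s>1$, $K\ge1$, $0<\tau\le1$ and $m\ge1$. There are a smooth convex
curve in $\Ck(M_k)$ and a quadratic polynomial $g$ with $\trn g\lesssim1$ such
that every $\tau$-separated set of $m$ points on that curve satisfies
\[
 |g|_{1/2}-K\norm g_*\gtrsim\Bigl(\frac{\tau^2}{K^2m}\Bigr)^{k-1/2}.
\]
\end{theorem}

\begin{proof}
Let $N=\lceil\Lambda K^2\tau^{-2}m\rceil$ with $\Lambda\ge1$, and let $\psi$ be
the sum of $N$ bumps of width $1/N$ whose arcs cover $\T$. Take $g=g_\psi$ on
$\Gamma_\psi$. By~\eqref{eq:bumps} and~\eqref{eq:inverse},
\[
 |g|_{1/2}\gtrsim N^{1/2-k},\qquad
 K\norm g_*\lesssim K\tau^{-1}m^{1/2}N^{-k}\le\Lambda^{-1/2}N^{1/2-k}.
\]
Choose $\Lambda$ to be a sufficiently large constant.
\end{proof}

The dependence on $K$ is polynomial. Placing a power of $\log m$ in front of
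the loss therefore does not change the exponent.

\subsection{Example 3: One curve for all budgets}
In the first two examples the curve depends on $m$. At the cost of a
logarithmic factor it can be fixed.

\begin{theorem}[\textbf{A fixed curve}]\label{thm:fixed}
For each $k\ge2$ there is a convex curve in $\Ck(M_k)$ with the following
property. Given $s>1$, $K\ge1$ and $0<\tau\le1$, there is $c_0>0$ such that for
every $m\ge2$ some $g\in C_c^\infty(\R^2)$ with $\norm g_{H^s}\le1$ satisfies
\[
 |g|_{1/2}-K\norm g_*\ge c_0\,m^{1/2-k}(\log m)^{-2s-2k-1}
\]
for all $\tau$-separated sets of $m$ points.
\end{theorem}

\begin{proof}
For $i\ge10$ let $J_i=(\frac1{i+1},\frac1i)$. The middle third of $J_i$ contains
$N_i\asymp2^ii^{-2}$ disjoint arcs of length $2^{-i}$. Let $\psi_i$ be $1/i$
times the sum of the bumps on these arcs. The $\psi_i$ have disjoint supports
and $\norm{\psi_i}_{C^k}\le a_0/i$. Hence $\psi=\sum_i\psi_i$ converges in
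$C^k$, with $\norm\psi_{C^k}\le a_0$. Our curve is $\Gamma_\psi$.

Let $g_i$ be the product of $g_\psi$ and two smooth cut-offs. The first is a
fixed radial cut-off, supported in an annulus and equal to one near the curve.
The second is an angular cut-off, supported in $J_i$ and equal to one on its
middle third. Since $|J_i|\asymp i^{-2}$, we can arrange that
$\norm{g_i}_{H^j}\le C_ji^{2j}$ for integers $j$, and so
$\norm{g_i}_{H^s}\lesssim i^{2s}$. The trace of $g_i$ is $\psi_i$.
By~\eqref{eq:bumps} and~\eqref{eq:inverse},
\[
 |g_i|_{1/2}\gtrsim i^{-2}\,2^{i/2}\,2^{-ik},\qquad
 K\norm{g_i}_*\lesssim K\tau^{-1}m^{1/2}\,i^{-1}2^{-ik}.
\]
Choose the least $i\ge10$ with $2^ii^{-2}\ge\Lambda K^2\tau^{-2}m$. If
$\Lambda$ is a large constant, then $K\norm{g_i}_*\le\frac12|g_i|_{1/2}$. With
constants depending on $K$ and $\tau$, we also have $2^i\asymp mi^2$ and
$i\asymp\log m$. Therefore $|g_i|_{1/2}\gtrsim m^{1/2-k}i^{-2k-1}$, and
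$g=g_i/\norm{g_i}_{H^s}$ has the stated property.
\end{proof}

\begin{remark}[Consequence for the earlier statements]
Take $k=2$ and equispaced points. By Theorem~\ref{thm:fixed} and
Remark~\ref{rem:besov}, the first inequality of~\cite[Theorem~3]{singhE} and
\cite[Theorem~4.1]{singhCD} fails for every smoothness $s>5/2$, even if its
constants may depend on the curve. The gap is in the interpolation estimate
\cite[Eq.~(18)]{singhE}, which requires more smoothness of $g\circ\chi$ than a
$C^2$ parametrisation supplies. Our examples do not contradict that inequality
on a fixed smooth curve. Nor do they contradict~\cite[Theorem~4.5]{singhCD}
under the coupling $m=\lfloor\sqrt{\mtil}\rfloor$, where the interior term of
that theorem exceeds $m^{-3/2}$.
\end{remark}

\begin{remark}[Why manufactured solutions do not show the floor]
Fix $\eps$ and suppose that $e=u-v$ itself lies in $H^s(\Omega)$, with
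$s>k+\frac12$. Apply Theorem~\ref{thm:main} to design (E) at a smoothness
$s'\in(k+\frac12,s)$. With $\vartheta=(s'-1)/(s-1)$, extension and interpolation
give $\norm e_{\mathrm{Tr}(s')}\lesssim
\norm e_{H^1}^{1-\vartheta}\norm e_{H^s}^{\vartheta}$. By Young's inequality the
boundary remainder can then be replaced by
$C(\eps,s')\,m^{-(k-1/2)/\vartheta}\norm e_{H^s}$. The rate
$(k-\frac12)/\vartheta$ tends to $s-1$ as $s'\downarrow k+\frac12$. The floor
thus concerns bounds in terms of the smoothness of the data, as
in~\cite{bdps,singhE,singhCD}. On a $C^2$ domain smooth data need not give a
smooth solution.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

On $C^2$ domains and for sufficiently smooth residuals, the collocation rate of
the consistent CutPINN with $m\asymp\sqrt{\mtil}$ equispaced boundary points
improves to $\mtil^{-3/4}$ and no further. The limit is set by the boundary, and
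no choice of interior exponent affects it. Drawing the boundary points
independently improves the worst-case rate to exactly $\mtil^{-1}$. To go
beyond that with the same loss, the points must depend on the curve and cannot
be uniformly separated.

\subsection*{Open Problems}
For random points and $2<s\le k+1$, Theorem~\ref{thm:random} gives every order
below $s-1$ but does not identify the exact rate. In higher dimensions the
terms of the Gagliardo sum are unbounded on close pairs, so Step~4 of its proof
does not carry over. Finally, our sharpness results concern the boundary
remainder. We do not claim that the factor in front of the loss
in~\eqref{eq:main} is optimal, and we have not studied how the choice of design
affects training.

\end{document}
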